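# On the Exact Convergence Rate of Encoder-only Shallow Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Liu, Chrysos and Cevher (2023) showed that gradient descent trains a wide shallow softmax Transformer to zero loss. They ranked scaling and initialization schemes by comparing lower bounds on the rate. We determine how far such bounds can be improved when the token dimension $d$ and the sequence length $d_s$ are fixed and the number $N$ of random training sequences grows.

Under LeCun/He initialization, no attention pattern gives a condition number below order $N^{1+3/(d-1)}$. At large width $d_m$, the $d_m^{-1}$ scaling takes $N^{1+5/(d-1)+o(1)}$ steps to fit random labels. The standard $d_m^{-1/2}$ scaling takes $N^{1+\kappa+o(1)}$ steps, where

$$\kappa=\max\Big\{\frac{3}{d-1},\ \frac{15}{3(d-1)+4(d_s-1)^2}\Big\}.$$

Random attention is therefore optimal once $d_s-1\ge\sqrt{(d-1)/2}$. The formula holds for all but finitely many shapes $(d_s,d)$. Below the threshold, the lower bound on the time is conditional on an event at initialization whose probability tends to one with $d$. NTK initialization takes $N^{1+2/(d-1)+o(1)}$ steps, which reverses the proposed ranking of initializations.

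## 1 Introduction

Whether gradient descent (GD) can train a Transformer is better understood than how long it takes. Wu et al. (2023) gave a global convergence guarantee for a model with softmax self-attention, a ReLU layer, pooling and a linear output. Their rate depends on the smallest singular value $\alpha$ of the last hidden layer. They bound $\alpha$ through the Gram matrix of $N$ vectors in $\mathbb R^d$, so the bound vanishes once $N>d$.

To see what decides the rate beyond this point, recall that self-attention maps $X\in\mathbb R^{d_s\times d}$ to

$$\operatorname{softmax}\big(\tau_0\,XW_Q^\top W_KX^\top\big)\,XW_V^\top,\qquad W_Q,W_K,W_V\in\mathbb R^{d_m\times d}.$$

Two scalings are in use.

- With $\tau_0=d_m^{-1}$, the logits vanish at large width. Each sequence reaches the ReLU layer as one point, its mean.
- With $\tau_0=d_m^{-1/2}$ (Vaswani et al., 2017), the logits stay random. Each sequence reaches the ReLU layer as $d_s$ dependent points.

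Wu et al. argue that the second scaling is faster, and that LeCun/He initialization is faster than neural tangent kernel (NTK) initialization. Both arguments compare one lower bound with another, which leaves a question:

> *What is the best rate this Transformer can have, and which schemes attain it?*

We answer it for bounded random inputs. Put $p=d-1$ and $k=d_s-1$. Up to a factor $N^{o(1)}$, and under the conditions of Theorems 2 and 3, the training times are as follows.

| Initialization | Scaling | Steps to fit $N$ random labels |
|---|---|---|
| LeCun/He | $d_m^{-1/2}$ | $N^{1+\max\{3/p,\ 15/(3p+4k^2)\}}$ |
| LeCun/He | $d_m^{-1}$ | $N^{1+5/p}$ |
| NTK | $d_m^{-1}$ | $N^{1+2/p}$ |

For $d=2$ and $d_s\ge17$, the three entries are $N^4$, $N^6$ and $N^3$.

- *Scaling:* Pooling is limited by the birthday paradox, because two of the $N$ means are unusually close. Attention gives each sequence $d_s$ chances to own an uncrowded point, and one is enough. From $2k^2\ge p$ on, no attention pattern, even one chosen after seeing the data, has a better exponent.
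- *Initialization:* When each scheme uses its own best stable step size, NTK initialization is polynomially faster than LeCun/He under either scaling.
- *Architecture:* Under LeCun/He initialization, cutting a vector into several tokens always worsens the exponent, whatever the attention does.

## 2 Related work

**Convergence of Transformers:** Song et al. (2024) and Qin et al. (2025) prove linear convergence for related shallow models, at rates expressed through singular values at initialization. Arda et al. (2026) give finite-time bounds for multi-head models near initialization. Barboni et al. (2026) characterize when the tangent kernel of infinitely many heads is positive definite, and show that this holds almost surely for sampled tokens. Kajitsuka and Sato (2024) construct a single head that separates distinct sequences. To our knowledge, no earlier work determines how the smallest eigenvalue of an attention model decays with $N$.

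**Smallest eigenvalues of kernels:** Nguyen et al. (2021) treat ReLU networks whose input dimension grows with $N$. In fixed dimension, the classical estimates use the minimal distance between data points (Narcowich and Ward, 1991; Schaback, 1995). Karhadkar et al. (2024) prove estimates of this kind for ReLU tangent kernels. The exponent $2/p$ in our last row is what the classical method gives, and we do not claim it as new. For the middle row, minimal distance only places the eigenvalue between $N^{-6/p}$ and $N^{-4/p}$. It cannot detect any benefit of attention, which only adds points.

**Tools:** The description of ReLU kernels by Radon transforms and cubic splines is known (Ongie et al., 2020; Bach, 2023). Peeling and stopping sets come from erasure codes (Luby et al., 2001; Di et al., 2002). Our reduction of GD to a linear recursion follows Du et al. (2019). That a single head stays random at infinite width was observed by Hron et al. (2020).

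## 3 Problem setting

### 3.1 Notation

The integers $d\ge2$ and $d_s\ge1$ and the input distribution are fixed, and $p=d-1$, $k=d_s-1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend on these. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. We write $\sigma$ for the ReLU, $\dot\sigma=\mathbb 1\{\cdot>0\}$, and $\tilde z=(1,z)$ for $z\in\mathbb R^p$.

### 3.2 Model formulation

Tokens have the form $x_i=(1,\xi_i)$ with $\xi_i\in\mathbb R^p$. The constant coordinate supplies the bias that the model lacks. Let $A=[a_0,A_1]\in\mathbb R^{p\times d}$, with $A_1$ square, consist of the last $p$ rows of $\tau_0W_K^\top W_Q$. The first row cancels in the softmax. Define

$$u_i=Ax_i,\qquad \beta_{ij}=\frac{e^{\langle u_i,\xi_j\rangle}}{\sum_l e^{\langle u_i,\xi_l\rangle}},\qquad z_i=\sum_j\beta_{ij}\xi_j .$$

We call $z_1,\dots,z_{d_s}$ the *outputs* of the sequence, and write $\bar z$ for their mean. The model of Wu et al., with pooling normalized as in their proofs, is

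$$f(X;\theta)=\tau_1\,w_O^\top\sum_{i=1}^{d_s}\sigma(W_V\tilde z_i).$$

GD updates all of $\theta=(W_Q,W_K,W_V,w_O)$ with a constant step size $\gamma$. The loss is $\ell(\theta)=\frac12\|\mathbf r\|^2$, where $\mathbf r=(f(X_n;\theta)-y_n)_{n\le N}$.

For $v\sim\mathcal N(0,I_d)$, define the $N\times N$ matrices

$$G_3(A)_{nn'}=\sum_{i,j}\mathbb E\,\sigma(\langle v,\tilde z_{n,i}\rangle)\,\sigma(\langle v,\tilde z_{n',j}\rangle),$$

$$G_1(A)_{nn'}=G_3(A)_{nn'}+\sum_{i,j}\langle\tilde z_{n,i},\tilde z_{n',j}\rangle\,\mathbb E\,\dot\sigma(\langle v,\tilde z_{n,i}\rangle)\,\dot\sigma(\langle v,\tilde z_{n',j}\rangle).$$

The subscript $q\in\{1,3\}$ is the order of the kernel's singularity on the diagonal. At large width, $\alpha^2$ is asymptotic to $\tau_1^2d_m\eta_V\lambda_{\min}(G_3)$.

The initial weights are independent centered Gaussians with variances $\eta_Q,\eta_K,\eta_V,\eta_O$. We study the three regimes for which Wu et al. prove convergence. The table lists each with its limiting kernel $K$. Values for He initialization are in parentheses.

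| Regime | $\eta_Q=\eta_K=\eta_V$ | $\eta_O$ | $\tau_1$ | $\tau_0$ | $K$ |
|---|---|---|---|---|---|
| I: LeCun (He) | $1/d$ $(2/d)$ | $1/d_m$ $(2/d_m)$ | $1$ | $d_m^{-1/2}$ | $d_m\eta_VG_3(A^0)$ |
| II: LeCun (He) | $1/d$ $(2/d)$ | $1/d_m$ $(2/d_m)$ | $1$ | $d_m^{-1}$ | $d_m\eta_VG_3(0)$ |
| III: NTK | $1$ | $1$ | $d_m^{-1/2}$ | $d_m^{-1}$ | $G_1(0)$ |

A step size is *stable* if $\gamma\le1/\lambda_{\max}(K)$. This is within a factor two of the point where the linearized iteration diverges. Labels are independent standard Gaussians, as in the synthetic experiments of Wu et al. The *training time* is

$$T=\min_{\gamma\text{ stable}}\ \min\{t:\ \ell(\theta^t)\le 1/N\}.$$

## 4 Main results

Section 4.1 gives a bound valid for every attention pattern and relates $T$ to the spectrum of $K$. Sections 4.2 and 4.3 treat the two scalings, and Section 4.4 compares the results.

### 4.1 General framework

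**Assumption 1.** The inputs are i.i.d. The vector $(\xi_1,\dots,\xi_{d_s})$ has a bounded, compactly supported density. This density is bounded below on $U^{d_s}$ for some open ball $U\subset\mathbb R^p$.

**Remark:** Uniform pixels and truncated Gaussian tokens qualify, and tokens may be dependent. For $d_s\le d$, the inputs almost surely satisfy the boundedness and full-row-rank assumptions of Wu et al. We do not assume that different sequences are dissimilar.

**Proposition 1 (limit for every attention pattern).** Let the $z_{n,i}$ be arbitrary points of a fixed ball, and let $q\in\{1,3\}$. Then $\lambda_{\max}(G_q)\asymp N$, and at least $N/4$ eigenvalues of $G_q$ are $\lesssim N^{-q/p}$.

**Remark:** The constant-order bound of Wu et al. therefore cannot extend to large $N$. Their appendix also states a bound of order $N/d$ for $N\gtrsim d^4$. It is derived from the smallest *nonzero* eigenvalue of a matrix of rank $d$, and Proposition 1 shows that it fails for the smallest eigenvalue.

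**Proposition 2 (dynamics).** There is a constant $C$ such that the following holds w.h.p. in each regime when $d_m\ge N^C$. If $\lambda_{\max}(K)\le N^7\lambda_{\min}(K)$, then for all labels with $\|y\|\le N$, all stable $\gamma$ and all $t$,

$$\|\mathbf r^t\|\le\big(1-\tfrac12\gamma\lambda_{\min}(K)\big)^t\|\mathbf r^0\|,\qquad \|\mathbf r^t-(I-\gamma K)^t\mathbf r^0\|\le 1/N .$$

### 4.2 LeCun and He initialization under the $d_m^{-1/2}$ setting

Define the exponents

$$\kappa_3(k)=\max\Big\{\frac3p,\ \frac{15}{3p+4k^2}\Big\},\qquad \kappa_1(k)=\max\Big\{\frac1p,\ \frac{2}{p+2k^2}\Big\}.$$

In both, the second term is larger exactly when $2k^2<p$.

Call the shape $(d_s,d)$ *admissible* if

$$d_s=1,\quad\text{or}\quad d\ge6d_s-2,\quad\text{or}\quad d\ge72,\quad\text{or}\quad d_s>8d .$$

Only finitely many shapes are not admissible. Call $A$ *$k$-indefinite* if $A_1+A_1^\top$ has at least $3k-2$ eigenvalues of each sign.

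**Theorem 1 (smallest eigenvalue).** Let Assumption 1 hold, let the shape be admissible, and let $q\in\{1,3\}$. For Lebesgue-almost every $A$ and every $\varepsilon>0$, w.h.p.:

a) $\lambda_{\min}(G_q(A))\ge N^{-\kappa_q(k)-\varepsilon}$.

b) If $2k^2\ge p$ or $A$ is $k$-indefinite, then $\lambda_{\min}(G_q(A))\le N^{-\kappa_q(k)+\varepsilon}$.

**Theorem 2 (training time).** Consider regime I with an admissible shape, Assumption 1 and $d_m\ge N^C$. For every $\varepsilon>0$, w.h.p.:

a) GD with $\gamma=1/\lambda_{\max}(K)$ satisfies $\ell(\theta^t)\le(1-N^{-1-\kappa_3(k)-\varepsilon})^t\ell(\theta^0)$ for all $t$, and $T\le N^{1+\kappa_3(k)+\varepsilon}$.

b) If $2k^2\ge p$ or $A^0$ is $k$-indefinite, then $T\ge N^{1+\kappa_3(k)-\varepsilon}$.

**Remark:** Indefiniteness is needed only when $k<\sqrt{p/2}$. At large width, $A_1+A_1^\top$ is a GOE matrix. By the semicircle law, the condition then holds with probability tending to one as $d$ grows.

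**Proof sketch:** If one output of a sequence is at distance $s$ from all other sequences, a bump function fits its label at squared norm $s^{-3}$. We remove that sequence and repeat. The only obstruction that occurs is a pair of *twins*, two sequences with nearly the same set of outputs.

For short sequences, the likeliest twins are *collapsed*: all queries of a sequence attend alike. Collapse to diameter $s$ imposes $k^2$ quadratic equations on the tokens, and has probability about $s^{k^2}$. Two collapsed sequences with means at distance $r$ give an eigenvalue of about $s^3+r^2h$, where $h=N^{-1/p}$ is the typical spacing. Such a pair exists when $N^2s^{2k^2}r^p\gg1$. Setting $s^3=r^2h$ gives the exponent $15/(3p+4k^2)$.

### 4.3 LeCun, He and NTK initialization under the $d_m^{-1}$ setting

When $A=0$, each sequence acts as the single token $\bar z$. This is the case $k=0$ of Theorem 1.

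**Theorem 3.** Let Assumption 1 hold, with any shape, and let $d_m\ge N^C$. Then w.h.p. GD converges linearly to zero loss for every stable step size. Moreover, $T=N^{1+5/p+o(1)}$ in regime II and $T=N^{1+2/p+o(1)}$ in regime III.

### 4.4 Discussion on convergence results

**Comparison of scaling schemes:** We have $\kappa_3(k)<5/p$ for every $k\ge1$. The advantage of the standard scaling proposed by Wu et al. is thus real, and polynomial in $N$. It grows with the sequence length until $2k^2\ge p$, where it equals $N^{2/p+o(1)}$. By Proposition 1, no other choice of $A$ improves the exponent of the condition number further.

**Comparison on initializations:** Wu et al. compare the schemes at a common step size, and note that NTK initialization tolerates larger steps. Using those steps reverses the order, since $2/p<3/p\le\kappa_3(k)$. Under LeCun/He initialization, the $W_V$ block of the tangent kernel is smaller than the output block by a factor of order $d_m$. Only the smoother kernel $G_3$ then drives training.

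**Comparison on architectures:** Wu et al. contrast two ways to feed in a vector: as one token, or as a sequence of scalars. Our results cover every patch size.

**Corollary 1 (vector input).** Cut a uniform vector in $[0,1]^D$ into $d_s$ equal patches, and append a constant coordinate to each. In regime II with $d_m\ge N^C$, w.h.p. $T=N^{1+5d_s/D+o(1)}$. For any attention weights, the condition number of $G_3$ is $\gtrsim N^{1+3d_s/D}$. For $d_s\ge2$, this exceeds the value $N^{1+5/D+o(1)}$ of the uncut vector.

**Technical difficulty.** The outputs of one sequence are dependent, and their joint density is unbounded near the diagonal. Results on random hypergraphs with independent endpoints therefore do not apply. Lemma 6 reduces every obstruction to the collision probability of two sequences, and Lemma 5 bounds that probability.

## 5 Conclusion

We found the exponent of the training time in each regime analyzed by Wu et al. Random attention acts as a multiple-choice hash, and it removes the birthday penalty of pooling once $d_s-1\ge\sqrt{(d-1)/2}$. It does not remove the dependence on the token dimension. It would be interesting to learn how several heads or layers change these exponents.

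## Contents of the Appendix

- Appendix A collects kernel estimates and proves Proposition 1.
- Appendix B bounds collision probabilities of attention outputs.
- Appendices C and D prove the two parts of Theorem 1.
- Appendix E proves Proposition 2, Theorems 2 and 3, and Corollary 1.
- Appendix F lists the limitations.

## A Auxiliary lemmas

All measures are signed, finitely supported, and contained in a fixed bounded subset of $\mathbb R^p$. Write $|\nu|$ for the total variation, and set

$$\|\nu\|_{(3)}^2=\mathbb E\Big(\int\sigma(\langle v,\tilde z\rangle)\,d\nu\Big)^2,\qquad \|\nu\|_{(1)}^2=\|\nu\|_{(3)}^2+\mathbb E\Big\|\int\dot\sigma(\langle v,\tilde z\rangle)\,\tilde z\,d\nu\Big\|^2 .$$

With $\mu_n=\sum_i\delta_{z_{n,i}}$, we have $c^\top G_qc=\|\sum_nc_n\mu_n\|_{(q)}^2$.

**Lemma 1.** Let $0\le r\le t\le1$.

a) Let $\nu$ be supported in a ball of radius $O(t)$, with $|\nu|\lesssim1$. If $\nu$ annihilates constants, then $\|\nu\|_{(1)}^2\lesssim t$. If it annihilates affine functions, then $\|\nu\|_{(3)}^2\lesssim t^3$.

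b) For a unit vector $\omega$, $\ \|\delta_{a+r\omega}-\delta_a-\frac rt(\delta_{a+t\omega}-\delta_a)\|_{(3)}^2\lesssim r^2t$.

*Proof.* Write $v=(v_0,w)$. Given $w$, the hyperplane $\langle v,\tilde z\rangle=0$ meets the ball with probability $O(t\|w\|)$. Off this event, $\sigma$ is affine and $\dot\sigma$ is constant on the ball.

For a measure that annihilates affine functions, the integral of $\sigma$ thus vanishes off the event. On the event it is $O(t\|w\|)$ in a) and $O(r\|w\|)$ in b).

For a measure that only annihilates constants, the integral of $\sigma$ is always $O(t\|w\|)$. The integral of $\dot\sigma\tilde z$ is $O(t)$ off the event and $O(1)$ on it. Squaring and averaging gives all three bounds. ∎

For a unit vector $\omega$, put $\Gamma_\omega(x)=\int\sigma(\langle\omega,z\rangle-x)\,d\nu$. Its second distributional derivative is the projection of $\nu$ on $\omega$. The substitution $v=\rho(-x,\omega)$ gives

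$$\|\nu\|_{(3)}^2\asymp\iint\frac{\Gamma_\omega(x)^2\,dx\,d\omega}{(1+x^2)^{(p+3)/2}},\qquad \|\nu\|_{(1)}^2\gtrsim\iint\frac{\Gamma'_\omega(x)^2\,dx\,d\omega}{(1+x^2)^{(p+1)/2}}. \tag{1}$$

The second bound uses only the first coordinate of $\tilde z$.

**Lemma 2.** Let $\nu=\sum_Q\nu_Q$, where $\nu_Q$ is supported on the cell $Q$ of a grid of mesh $h$ and annihilates polynomials of degree at most $p+3$. Then $\|\nu\|_{(3)}^2\lesssim h^3\sum_Q|\nu_Q|^2$.

*Proof.* Here $\Gamma_\omega$ has compact support. The fourth derivative of $|x|^3/12$ is $\delta_0$, so

$$\int\Gamma_\omega^2\,dx=\frac1{12}\iint|\langle\omega,z-z'\rangle|^3\,d\nu\,d\nu .$$

By (1), $\|\nu\|_{(3)}^2\lesssim\iint\|z-z'\|^3\,d\nu\,d\nu$.

Cells with centers at distance $jh$ contribute $O(h^3(1+j)^{-p-1}|\nu_Q||\nu_{Q'}|)$. For bounded $j$ this is immediate. For large $j$, expand in $z$ to order $p+3$. The polynomial part integrates to zero, and the remainder is $O(h^{p+4}(jh)^{-p-1})$. The weights $(1+j)^{-p-1}$ are summable over the grid, so Schur's test applies. ∎

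**Lemma 3.** Fix $\psi\in C_c^\infty(\mathbb R^p)$ and let $t\le1$. If the points $a_j$ are pairwise at least $t$ apart, then

$$t^q\sum_j\Big(\int\psi\Big(\frac{z-a_j}t\Big)d\nu\Big)^2\lesssim\|\nu\|_{(q)}^2 .$$

*Proof.* Let $\varphi\in C_c^\infty(\mathbb R)$ equal one on all projections of the support. Then

$$\hat\nu(\rho\omega)=\int(e^{-i\rho x}\varphi)''\,\Gamma_\omega\,dx=-\int(e^{-i\rho x}\varphi)'\,\Gamma_\omega'\,dx .$$

Plancherel's theorem and (1) give

$$\iint|\hat\nu(\rho\omega)|^2(1+\rho^2)^{-(q+1)/2}\,d\rho\,d\omega\lesssim\|\nu\|_{(q)}^2 .$$

In polar coordinates, this implies $\|\nu\|_{H^{-(p+q)/2}}\lesssim\|\nu\|_{(q)}$.

Let $\Psi=\sum_jc_j\psi((\cdot-a_j)/t)$. The supports have bounded overlap, so $\|\Psi\|_{H^l}^2\lesssim t^{p-2l}\|c\|^2$ for each integer $l\ge0$. Cauchy–Schwarz extends this to half-integers. Taking $l=(p+q)/2$ gives $|\int\Psi\,d\nu|\lesssim t^{-q/2}\|c\|\,\|\nu\|_{(q)}$. Now maximize over $c$. ∎

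**Proof of Proposition 1.** The entries of $G_q$ lie between two positive constants, so $\lambda_{\max}\asymp N$.

Cover the ball by a grid with at most $N/2$ vertices and mesh $h\asymp N^{-1/p}$. Replace each $\delta_z$ by a probability measure on the vertices of its cell with mean $z$. This turns $\mu_n$ into a measure $\mu_n^\circ$ with $\|\mu_n-\mu_n^\circ\|_{(q)}^2\lesssim h^q$, by Lemma 1.

The space $\{c:\sum c_n\mu_n^\circ=0\}$ has dimension at least $N/2$. On it, the form $G_q$ agrees with the Gram form of the measures $\mu_n-\mu_n^\circ$, whose trace is $O(Nh^q)$. Hence the form is $O(h^q)$ on a subspace of dimension at least $N/4$. The min-max principle finishes the proof. ∎

## B Collisions of attention outputs

From here to the end of Appendix D, the shape is admissible and constants may depend on $A$. The input density is bounded and compactly supported. We may therefore bound probabilities by volumes in a bounded set, or assume that the tokens are independent and uniform on a ball.

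**Lemma 4.** For almost every $A$, we have $\mathbb P(\|z_i-a\|\le s)\lesssim s^p$ for all $i$, $a$ and $s\le1$.

*Proof.* We may take $a$ bounded. The case $d_s=1$ is trivial.

Let $d_s\ge3$. Fix all tokens except two, neither of them the $i$-th, so that $u=u_i$ is fixed. The event implies

$$\sum_je^{\langle u,\xi_j\rangle}(\xi_j-a)=O(s).$$

Let $x,x'$ be the coordinates of the two free tokens along $u$, and let $a^\parallel$ be that of $a$. Given $x$ and $x'$, the components of the sum orthogonal to $u$ are affine in the remaining coordinates, with coefficients $\asymp1$. They contribute a factor $O(s^{p-1})$.

The last component confines $\phi(x)+\phi(x')$ to an interval of length $O(s)$, where $\phi(x)=e^{\|u\|x}(x-a^\parallel)$. If $\|u\|$ is below a small constant, then $\phi'\gtrsim1$ and we are done. Otherwise $|\phi'(x)|\asymp|x-x_*|$, where $x_*=a^\parallel-1/\|u\|$ is the minimizer. Then $\phi(x)$ has density $\lesssim(y-\phi(x_*))^{-1/2}$ on $y>\phi(x_*)$. The convolution of two such densities is bounded, which gives the factor $O(s)$.

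Let $d_s=2$, so that $p\ge9$, and take $i=1$. Put $\zeta=\xi_2-\xi_1$. Then $z_1=\xi_1+\beta\zeta$, where $\log\frac\beta{1-\beta}=\langle a_0+A_1\xi_1,\zeta\rangle$. The weight $\beta$ is bounded away from $0$ and $1$. Round it to one of $O(1/s)$ values $\beta_*$ with spacing $s$. The event implies

$$\xi_1=a-\beta_*\zeta+O(s),\qquad \langle a_0+A_1a,\zeta\rangle-\beta_*\zeta^\top A_1\zeta=\log\tfrac{\beta_*}{1-\beta_*}+O(s).$$

For almost every $A$, the quadratic form is nondegenerate. A nondegenerate form in at least three variables has a bounded density on bounded sets. After completing the square, we see that the second condition confines $\zeta$ to volume $O(s)$. The first confines $\xi_1$ to volume $O(s^p)$. Summing over $\beta_*$ gives the claim. ∎

Two sequences are *$s$-twins* if every output of each is within $s$ of an output of the other. For two independent sequences and a given $A$, let $\pi(s)$ be the probability that they are $s$-twins. Let $\pi(s,r)$ be the probability that, in addition, $\|\bar z-\bar z'\|\le r$.

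**Lemma 5.** For almost every $A$ and all $0<r\le s\le1/2$,

$$\pi(s)\lesssim s^{\min\{p+2k^2,\,2p\}}\log^3(1/s).$$

If $2k^2<p$, then also $\pi(s,r)\lesssim r^ps^{2k^2}\log^3(1/r)$.

*Proof.* The case $k=0$ is trivial. If $k\ge1$ and $2k^2<p$, admissibility implies $p\ge6k+3$. So the second claim is needed only in Case 1 below.

In Cases 1 and 2, we take $A$ standard Gaussian and bound the expectation on $\{\|A\|\le L\}$, without logarithms. Markov's inequality and the Borel–Cantelli lemma over dyadic $r\le s$ then give the claims for almost every $A$. We write $\operatorname{vol}$ for the square root of the Gram determinant of a family of vectors.

*Case 1: $d\ge6d_s-2$, that is, $p\ge6k+3$.* Let $\Delta\in\mathbb R^{p\times k}$ have columns $\xi_j-\xi_{d_s}$, and put $b_i=(\beta_{i1},\dots,\beta_{ik})$. Primes refer to the second sequence. With $Y=[\Delta,-\Delta']$ and $o=\xi_{d_s}-\xi'_{d_s}$,

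$$z_i-z_j'=o+Y(b_i,b_j').$$

Fix $X$ and $X'$, and put $V=\operatorname{vol}Y$.

The logit differences $\Delta^\top AX^\top$ are Gaussian, with density $\lesssim(\operatorname{vol}\Delta)^{-d_s}(\operatorname{vol}X)^{-k}$. Given $\Delta^\top A$, the matrix $\Delta'^\top AX'^\top$ has density $\lesssim(V/\operatorname{vol}\Delta)^{-d_s}(\operatorname{vol}X')^{-k}$. The constant coordinate gives $\operatorname{vol}X\ge\operatorname{vol}\Delta$, and $\operatorname{vol}\Delta\cdot\operatorname{vol}\Delta'\ge V$. The joint density is therefore $\lesssim V^{-(2k+1)}$. On bounded sets, the map from logit differences to weights is bi-Lipschitz. So the same bound holds for the density of all the $b_i$ and $b'_j$ on $\{\|A\|\le L\}$.

Let $E_s=\{b\in\mathbb R^{2k}:\|o+Yb\|\le s\}$. This set is empty unless $\operatorname{dist}(o,\operatorname{range}Y)\le s$. It lies in an ellipsoid whose semi-axes are $s$ divided by the singular values of $Y$. These singular values are bounded above, so the projection of $E_s$ to either block $\mathbb R^k$ has volume $\lesssim s^k/V$.

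For twins, each $b_i$ and each $b'_j$ lies in the corresponding projection. If also $\|\bar z-\bar z'\|\le r$, the pair of means $(\bar b,\bar b')$ lies in $E_r$. Use the coordinates $(b_1,\dots,b_k,\bar b)$ and their primed versions. The conditional probability is

$$\lesssim V^{-(2k+1)}\,(s^k/V)^{2k}\,(r^k/V)^2\ \mathbb 1\{\operatorname{dist}(o,\operatorname{range}Y)\le r\}.$$

Integrating over $o$ gives a factor $r^{p-2k}$. The result is $r^ps^{2k^2}\int V^{-(4k+3)}\,dY$.

The quantity $V$ is the product of the distances from each column of $Y$ to the span of the earlier ones. These spans have codimension at least $p-2k+1>4k+3$, so the integral is finite. Without the condition on the means, the same computation with $2(k+1)$ projections of $E_s$ gives $s^{p+2k^2}$.

*Case 2: $d\ge72$ and $d\le6d_s-3$.* Put $l=\lceil(d+3)/6\rceil$. Then

$$l\le d_s,\qquad 5l\le d,\qquad l(l-1)\ge(d^2-9)/36\ge2p .$$

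By a union bound, we may fix indices $j(i)$ and require $\|z_i-z'_{j(i)}\|\le s$ for $i\le l$.

Fix $X$ and $X'$. Let $\Delta$ now have columns $\xi_i-\xi_l$ for $i<l$, and let $\Pi$ project onto its range. Let $\Pi'$ project onto the orthogonal complement of the $x'_{j(i)}$. Condition on all of $A$ except the block $\Pi A\Pi'$. This fixes every $z'_{j(i)}$ and every $(I-\Pi)u_i$. The vector $(\Pi u_1,\dots,\Pi u_l)$ has conditional density $\lesssim W^{-(l-1)}$, where

$$W=\operatorname{vol}(\Pi'x_1,\dots,\Pi'x_l)\lesssim\operatorname{vol}\Delta .$$

The map $\Pi u_i\mapsto\Pi z_i$ is the gradient of a strictly convex log-sum-exp function, so it is injective. Its derivative is the covariance of the $\Pi\xi_j$ under the attention weights. For bounded $u_i$ these weights are $\gtrsim1$, so the Jacobian is $\gtrsim(\operatorname{vol}\Delta)^2\gtrsim W^2$. The conditional probability is therefore

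$$\lesssim(s^{l-1}W^{-2})^l\,W^{-(l-1)}\le s^{2p}\,W^{-(3l-1)} .$$

Finally, $W$ is at least a product of distances from $\xi_i$ to subspaces of dimension at most $2l-1$. Each subspace is determined by $X'$ and the earlier tokens. Since $3l-1<p-2l+1$, the bound is integrable.

*Case 3: $d_s>8d$, that is, $d_s\ge8p+9$.* Fix $A$ with $A_1$ invertible, and take the tokens uniform on a ball. Condition on $X'$ and on the first eight tokens of $X$. Among $u_1,\dots,u_8$, let $u,u'$ be a pair at maximal distance $\rho$. Since $\mathbb P(\rho\le t)\lesssim t^{7p}$, we have $\mathbb E\rho^{-6p}<\infty$.

For twins, the two corresponding outputs are within $s$ of some outputs $a,a'$ of $X'$. For each choice of $a,a'$, this confines $\sum_{j>8}\phi(\xi_j)$ to a fixed ball of radius $O(s)$, where

$$\phi(\xi)=\big(e^{\langle u,\xi\rangle}(\xi-a),\ e^{\langle u',\xi\rangle}(\xi-a')\big)\in\mathbb R^{2p}.$$

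We claim that

$$|\mathbb E\,e^{i\langle\eta,\phi(\xi)\rangle}|\lesssim(\rho^3\|\eta\|)^{-1/4}. \tag{2}$$

There are at least $8p+1$ summands. By (2) and Fourier inversion, their sum has density $\lesssim\rho^{-6p}$. This gives $\pi(s)\lesssim s^{2p}$.

To prove (2), write $\eta=(\eta_1,\eta_2)$, and assume by symmetry that $\|\eta_1\|\ge\|\eta_2\|$. Choose a direction making an angle of at most $45^\circ$ with both lines $\mathbb R\eta_1$ and $\mathbb R(u-u')$. On each chord of the ball in this direction, the phase is

$$\Phi(x)=e^{\lambda x}(c_0+c_1x)+e^{\lambda'x}(c_0'+c_1'x).$$

Here $|c_1|\asymp\|\eta\|$, $|c_0|\lesssim\|\eta\|$, and $\vartheta=\lambda-\lambda'$ satisfies $|\vartheta|\asymp\rho$. Direct differentiation gives

$$\Psi:=\partial(\partial-\lambda')^2\Phi=e^{\lambda x}\vartheta c_1\big(\vartheta+O(|\lambda|)\big),\qquad(\partial-\lambda)\Psi=e^{\lambda x}\lambda\vartheta^2c_1 .$$

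Use the first formula when $|\lambda|$ is a small multiple of $|\vartheta|$ or less, and the second otherwise. At every point, $\max_{1\le j\le4}|\Phi^{(j)}|\gtrsim\rho^3\|\eta\|$.

A nonzero function of the same form as $\Phi$ has at most three real zeros. Apply this to $\Phi''$ and to the functions $\Phi^{(j)}\pm\Phi^{(j')}$. The chord then splits into $O(1)$ intervals, on each of which $\Phi'$ is monotone and one fixed derivative is the largest.

Van der Corput's lemma (Stein, 1993, Ch. VIII) states that $|\int e^{i\Phi}|\lesssim\Lambda^{-1/j}$ on an interval where $|\Phi^{(j)}|\ge\Lambda$, provided $j\ge2$ or $\Phi'$ is monotone. This proves (2) when $\rho^3\|\eta\|\ge1$, and otherwise (2) is trivial. ∎

## C Proof of Theorem 1a

Join two sequences by an edge if they have outputs within distance $s$. A nonempty set of sequences is a *stopping set* if every output of each member is within $s$ of an output of another member.

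**Lemma 6.** For fixed $J\ge2$, the probability that $J$ independent sequences form a connected stopping set is $\lesssim s^{p(J-2)}\pi(O(s))$. The constants depend on $J$.

*Proof.* For $J=2$ this is the definition of twins, so let $J\ge3$. Take a randomly shifted grid of mesh $Ls$. For a large constant $L$, with probability at least $1/2$ it separates no two outputs that are within distance $s$. At the cost of a factor two, we may thus fix a grid and replace "within $s$" by "in the same cell".

Let $w(S)$ be the probability that a sequence occupies exactly the set $S$ of cells. Put $\pi_Q=\sum_{S\ni Q}w(S)^2$. Then $\sum_Q\pi_Q\le d_s\,\pi(\sqrt pLs)$.

A spanning tree has two leaves. By a union bound, assume that they are sequences 1 and 2. The remaining sequences are then connected. Condition on them, and let $\mathcal Y$ be the set of cells they occupy.

The two leaves occupy nonempty subsets $S_1,S_2$ of $\mathcal Y$. By the stopping property, they occupy the *same* set $R$ outside $\mathcal Y$. Using $ab\le(a^2+b^2)/2$, the conditional probability is at most

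$$\sum_{S_1,S_2,R}w(S_1\cup R)\,w(S_2\cup R)\le2^{|\mathcal Y|}\sum_{S_1,R}w(S_1\cup R)^2\lesssim\sum_{Q\in\mathcal Y}\pi_Q .$$

Fix a cell $Q$. The remaining $J-2$ sequences are connected and occupy $Q$ with probability $\lesssim s^{p(J-2)}$. To see this, expose them along a spanning tree rooted at a sequence meeting $Q$, and apply Lemma 4 at each step. Summing over $Q$ finishes the proof. ∎

We now prove the theorem. Set $s=N^{-\kappa_q(k)/q-\varepsilon}$ and $h=N^{-1/p}$, so that $Ns^p\le N^{-p\varepsilon}$.

**Step 1: components are bounded.** By Lemma 4, the expected number of connected sets of size $J$ is $\lesssim N(Ns^p)^{J-1}$. So w.h.p. all components have size at most a constant $J_0(\varepsilon)$.

**Step 2: only twins can stop the peeling.** By Lemma 6, the expected number of connected stopping sets of size $J\le J_0$ is

$$\lesssim N^2\pi(O(s))\,(Ns^p)^{J-2}.$$

If $q=1$ or $2k^2\ge p$, this tends to zero for all $J\ge2$ by Lemma 5. Every stopping set contains a connected one, so w.h.p. there are none.

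In the remaining case, $q=3$ and $s=N^{-5/(3p+4k^2)-\varepsilon}$. Then

$$N^3s^p\,\pi(O(s))\le N^{(2k^2-p)/(3p+4k^2)+o(1)}\to0, \tag{3}$$

so w.h.p. every connected stopping set is a pair of twins.

For such a pair, let $t$ be the distance from its outputs to the outputs of all other sequences, capped at $h$. We claim that for any constant $\Lambda$, w.h.p. every pair of twins satisfies

$$t\ge\Lambda s\qquad\text{and}\qquad\|\bar z-\bar z'\|^2\,t\ge s^3. \tag{4}$$

The first inequality follows from Lemma 4 and (3), since $h/s\to\infty$. For the second, fix a dyadic range of $t\in[s,h]$. By Lemmas 4 and 5, the expected number of violating pairs is at most a polylogarithm times

$$N^2(s^3/t)^{p/2}s^{2k^2}\cdot Nt^p\le N^{5/2}s^{(3p+4k^2)/2}=N^{-\varepsilon(3p+4k^2)/2}.$$

This includes $t=h$, where $Nt^p=1$. Summing over the $O(\log N)$ ranges proves (4).

Thus each component is either a pair of twins satisfying (4) or contains no stopping set. Fix $c\in\mathbb R^N$ and put $\nu=\sum c_n\mu_n$. Let $0\le\psi\le1$ be smooth, equal to one on the unit ball, and zero outside the ball of radius two.

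**Step 3: components without stopping sets.** Order the members $n_1,\dots,n_J$ so that $n_j$ has an output $a_j$ farther than $s$ from all outputs of later members. This is possible because no subset is a stopping set.

The function $\psi(2(z-a_j)/s)$ vanishes on later members and on other components. The matrix with entries $\int\psi(2(z-a_j)/s)\,d\mu_{n_l}$ is thus triangular. Its diagonal is at least one, its entries lie in $[0,d_s]$, and its size is at most $J_0$. Its inverse is therefore bounded, and

$$\sum_jc_{n_j}^2\lesssim\sum_j\Big(\int\psi\big(2(z-a_j)/s\big)\,d\nu\Big)^2 .$$

The points $a_j$ from all these components are more than $s$ apart. Lemma 3 gives $s^q\sum c_n^2\lesssim\|\nu\|_{(q)}^2$, where the sum runs over their members.

**Step 4: twins.** Here $q=3$. Consider twins with coefficients $c,c'$. They have $2d_s$ outputs in total. If $\Lambda$ is a large enough constant, the pigeonhole principle gives a dyadic $t'\in[t/\Lambda,t/8]$ such that no distance between these outputs lies in $(t',4t']$.

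Being within distance $t'$ is then an equivalence relation on these outputs. Since $t'\ge s$, every class contains outputs of both twins. For a given class, let $m,m'\ge1$ be their numbers and $a,a'$ their means.

Among the outputs of all $N$ sequences, $\psi((z-a')/t')$ is the indicator of this class. Hence

$$\int\psi\Big(\frac{z-a'}{t'}\Big)d\nu=cm+c'm',\qquad\int\frac{z-a'}{t'}\,\psi\Big(\frac{z-a'}{t'}\Big)d\nu=cm\,\frac{a-a'}{t'} .$$

We claim that the squared norms of these quantities, summed over the classes, are $\gtrsim(s/t)^3(c^2+c'^2)$. There are two cases.

- Suppose $m\ne m'$ in some class. The two count vectors are distinct bounded integer vectors with the same positive sum. They are linearly independent, so the first integrals alone give $\gtrsim c^2+c'^2$.
- Suppose $m=m'$ in every class. Then $\bar z-\bar z'$ is a convex combination of the differences $a-a'$. By (4), some class has $\|a-a'\|^2\ge s^3/t$. That class contributes at least $(c+c')^2+(s/t)^3c^2$.

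The centers $a'$ that share a value of $t'$ are more than $2t'$ apart, also across different pairs. Apply Lemma 3 to $\psi$ and to the coordinates of $z\psi(z)$, once for each of the $O(\log N)$ values of $t'$. Since $t'\asymp t$, we obtain $s^3\sum c_n^2\lesssim\log N\cdot\|\nu\|_{(3)}^2$, with the sum over all twins.

Steps 3 and 4 give $\lambda_{\min}(G_q)\gtrsim s^q/\log N$. Since $\varepsilon$ is arbitrary, part a) follows. ∎

## D Proof of Theorem 1b

If $2k^2\ge p$, the claim follows from Proposition 1. So assume that $2k^2<p$, that $A$ is $k$-indefinite, and that $\varepsilon$ is small.

**Step 1: a product component.** For almost every $A$, we claim that the law of $(z_1,\dots,z_{d_s})$ dominates a positive multiple of the uniform law on some $U_1\times\dots\times U_{d_s}$. Here the $U_i\subset U$ are disjoint dyadic cubes of equal size.

For $k=0$ this is Assumption 1. Otherwise $p\ge3$. The Jacobian determinant of $(\xi_i)\mapsto(z_i)$ is real analytic in $(A,\xi)$. Take distinct unit vectors $\xi_i$ and $A=[0,\lambda I]$. As $\lambda\to\infty$, the map converges in $C^1$ to the identity near this point, so the determinant is not identically zero.

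For almost every $A$, the map is therefore a local diffeomorphism somewhere in $U^{d_s}$. Its local image is an open subset of $U^{d_s}$, which contains a product of the required form.

**Step 2: collapse.** Let $\Delta$ have columns $\xi_j-\xi_{d_s}$. We have

$$\langle u_i-u_{i'},\,\xi_j-\xi_{j'}\rangle=(\xi_j-\xi_{j'})^\top A_1(\xi_i-\xi_{i'}).$$

So if $\|\Delta^\top A_1\Delta\|\le s$, the rows of attention weights agree up to $O(s)$, and the outputs have diameter $O(s)$.

We construct a solution $\Delta_0=[\zeta_1,\dots,\zeta_k]$ of $\Delta^\top A_1\Delta=0$ with full column rank. Given the first $j<k$ columns, consider the vectors orthogonal to $\zeta_l$, $A_1\zeta_l$ and $A_1^\top\zeta_l$ for all $l\le j$. They form a subspace of codimension at most $3k-3$. By indefiniteness, $\zeta^\top A_1\zeta$ takes both signs on this subspace. It therefore vanishes at some nonzero $\zeta_{j+1}$ there.

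The map $(A_1,\Delta)\mapsto\Delta^\top A_1\Delta$ is a submersion wherever $\Delta$ has full column rank. By the parametric form of Sard's theorem, for almost every $A_1$ each full-rank zero is a regular point of $\Delta\mapsto\Delta^\top A_1\Delta$. By homogeneity, we may take $\Delta_0$ arbitrarily small.

It follows that, with probability $\gtrsim s^{k^2}$, all tokens lie in the middle half of $U_1$ and the outputs have diameter $O(s)$. Call such a sequence *collapsed*.

**Step 3: a birthday collision.** Put $s=N^{-\kappa_q(k)/q+\varepsilon}$. Let $r=s$ if $q=1$, and let $r=(s^3N^{1/p})^{1/2}$ if $q=3$. In both cases $r\le s\le N^{-1/p}$ and $(Ns^{k^2})^2r^p\to\infty$.

W.h.p., the first half of the sample contains $\gtrsim Ns^{k^2}$ collapsed sequences. Cover $U_1$ by $O(r^{-p})$ cells of diameter at most $r$. Among all laws on these cells, the uniform law makes a collision least likely. So w.h.p. two collapsed sequences, with measures $\mu$ and $\mu'$, satisfy

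$$\bar z'=a,\qquad\bar z=a+r'\omega,\qquad r'\le r,\quad\|\omega\|=1 .$$

For $q=1$, Lemma 1 gives $\|\mu-\mu'\|_{(1)}^2\lesssim s$, which proves the claim.

For $q=3$, take a dyadic $h\asymp N^{-1/p+\varepsilon}$ and put $\nu_0=\delta_{a+h\omega}-\delta_a$. Lemma 1a lets us replace each collapsed sequence by a point mass at its mean. Lemma 1b then gives

$$\Big\|\mu-\mu'-\frac{d_sr'}h\,\nu_0\Big\|_{(3)}^2\lesssim s^3+r^2h. \tag{5}$$

**Step 4: cancelling the dipole.** By Step 1, the second half of the sample w.h.p. contains a subsample of size $\asymp N$ whose outputs are i.i.d. uniform on $\prod_iU_i$. All sums below run over this subsample.

Divide the $U_i$ into cells of side $h$. Let $\mathcal P$ be the space of functions that are polynomials of degree at most $p+3$ on each cell, with inner product $h^{-p}\int\phi\phi'$. Represent a measure $\nu$ by the vector $M(\nu)\in\mathcal P$ with $\langle M(\nu),\phi\rangle=\int\phi\,d\nu$. By equivalence of norms on polynomials, $\|M(\nu)\|\lesssim|\nu|$.

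Let $\mathcal P_0$ be the subspace of functions with the same mean on every $U_i$. It contains $M(\nu_0)$ and every $M(\mu_n)$, since each of these measures gives equal mass to all $U_i$. For $\phi\in\mathcal P_0$, independence makes the cross terms below nonnegative, so

$$\mathbb E\Big(\sum_i\phi(z_i)\Big)^2\ge\sum_i\mathbb E\,\phi(z_i)^2\gtrsim h^p\|\phi\|^2 .$$

We use the matrix Chernoff bound (Tropp, 2012). It concerns a sum of independent positive semidefinite $D\times D$ matrices of norm at most $R$, whose mean has smallest eigenvalue $\lambda$. The sum has smallest eigenvalue at least $\lambda/2$, except with probability $De^{-\lambda/(8R)}$.

Here $D=O(N)$, $R=O(1)$ and $\lambda\gtrsim Nh^p\asymp N^{p\varepsilon}$. So w.h.p. $\sum M(\mu_n)M(\mu_n)^\top\gtrsim Nh^p$ on $\mathcal P_0$. Also w.h.p., each cell contains $O(Nh^p)$ outputs.

Hence there are coefficients with $\sum c_nM(\mu_n)=M(\nu_0)$ and $\|c\|^2\lesssim1/(Nh^p)$. The measure $\nu=\nu_0-\sum c_n\mu_n$ satisfies the hypothesis of Lemma 2. By Cauchy–Schwarz in each cell,

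$$\sum_Q|\nu_Q|^2\lesssim1+Nh^p\|c\|^2\lesssim1 .$$

So $\|\nu\|_{(3)}^2\lesssim h^3$. Together with (5), this yields

$$\Big\|\mu-\mu'-\frac{d_sr'}h\sum c_n\mu_n\Big\|_{(3)}^2\lesssim s^3+r^2h\lesssim N^{-\kappa_3(k)+4\varepsilon}.$$

The coefficient vector on the left has norm at least one. Since $\varepsilon$ is arbitrary, part b) follows. ∎

## E Proof for convergence analysis

### E.1 Proof of Proposition 2

Write $m=d_m$, $\chi=\tau_1^2m$ and $\lambda=\lambda_{\min}(K)$. Let $b_a=\tau_1w_O^{(a)}$, and let $v_a$ be the rows of $W_V$. Then

$$f(X)=\sum_ig(z_i),\qquad g(z)=\sum_{a\le m}b_a\,\sigma(\langle v_a,\tilde z\rangle).$$

In all three regimes, $b_a$ has variance $\asymp1/m$, $\chi\ge1$, and $\tau_0^2m/\chi\le1/m$. Proposition 1 and the hypothesis give $\lambda\gtrsim\chi N^{-6}$.

The letter $P$ denotes factors of the form $(N\log m)^{O(1)}$, whose exponents do not depend on $C$. We choose $C$ last, so that each such factor is at most $m^{1/4}$.

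**Initialization.** The following hold w.h.p.

1. By Gaussian and Bernstein tail bounds, $|b_a|\le Pm^{-1/2}$, $\|v_a\|\le P$, $\|W_Q\|+\|W_K\|\lesssim\sqrt m$ and $\|A^0\|\le P\tau_0\sqrt m$. Since $\mathbb Ef^2=O(1)$, also $\|\mathbf r^0\|\le2N$.
2. For all $z$, $\|\sum_ab_a\dot\sigma(\langle v_a,\tilde z\rangle)v_a\|\le P$. Indeed, given the $v_a$, there are $O(m^d)$ activation patterns, and each sum is Gaussian with variance at most $P$.
3. For all $z$ and $x>0$, at most $P(mx+\sqrt m)$ neurons have $|\langle v_a,\tilde z\rangle|\le x$. This is the Vapnik–Chervonenkis inequality for slabs.
4. The empirical tangent kernel $\hat K$ of $(W_V,w_O)$ satisfies $\|\hat K-K\|\le\chi Pm^{-1/2}$.

For item 4, condition on the data and $A^0$. Then $\hat K$ is a sum over independent neurons, and Bernstein's inequality applies to each entry. The mean is $\chi[\eta_VG_3+\eta_O(G_1-G_3)](A^0)$. It is within $\chi Pm^{-1/2}$ of $K$ for two reasons. In regimes I and II, $\eta_O=O(1/m)$. In regimes II and III, $\|A^0\|\le Pm^{-1/2}$, and the entries of $G_q$ are Lipschitz in $A$.

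**Induction.** Suppose that the first claimed inequality holds up to time $t$. Put $\omega_j=\gamma\chi\|\mathbf r^j\|$. Then

$$\sum_{j\le t}\omega_j\le2\chi\|\mathbf r^0\|/\lambda\le P .$$

The outputs stay in a fixed ball, whatever the attention does. While $|b_a|$ and $\|v_a\|$ obey twice the bounds in item 1, step $j$ moves $b_a$ by at most $P\omega_j/m$ and $v_a$ by at most $P\omega_j/\sqrt m$. The total movements are at most $P/m$ and $P/\sqrt m$, so the doubled bounds persist through time $t+1$.

By item 3, at any fixed $z$ at most $P\sqrt m$ neurons have changed their activation. With item 2 and the movement bounds, this gives $\|\nabla g\|\le P$ throughout.

Each $z_i$ is $O(1)$-Lipschitz in $A$, so $\|\nabla_A\ell\|\le P\|\mathbf r^j\|$. While $\|W_Q\|$ and $\|W_K\|$ are $O(\sqrt m)$, step $j$ moves each of them by at most $P\omega_j\tau_0\sqrt m/\chi$. The total is at most $P$, so this bound persists too. Step $j$ therefore moves $A$ by at most $P\omega_j\tau_0^2m/\chi\le P\omega_j/m$. In total, the outputs move by at most $P/m$.

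We now compare $\mathbf r^{t+1}-\mathbf r^t$ with $-\gamma\hat K\mathbf r^t$.

- The update of the attention changes $\mathbf r$ by at most $P\omega_t/m$.
- By item 3, at most $P\sqrt m$ neurons ever change their activation on one of the $Nd_s$ outputs. Each contributes at most $P\omega_t/m$ to either quantity.
- Every other neuron is bilinear in $(b_a,v_a)$ on the data. By the movement bounds, its contributions to the two quantities differ by at most $P\omega_tm^{-3/2}$.

Together with item 4, this gives

$$\|\mathbf r^{t+1}-(I-\gamma K)\mathbf r^t\|\le P\omega_tm^{-1/2}\le\tfrac12\gamma\lambda\|\mathbf r^t\| .$$

For stable $\gamma$ we have $\|I-\gamma K\|=1-\gamma\lambda$, which closes the induction. The errors sum to at most $Pm^{-1/2}\le1/N$, which proves the second inequality. ∎

### E.2 Proofs of Theorems 2 and 3 and Corollary 1

In regime I, given $W_Q$, the rows of $A^0$ are i.i.d. $\mathcal N(0,\eta_KW_Q^\top W_Q/m)$. As $m\to\infty$, the law of $A^0$ thus converges in total variation to a nondegenerate Gaussian law. By dominated convergence, Theorem 1 holds w.h.p. for $A=A^0$.

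In regimes II and III, $G_q(0)$ is $d_s^2$ times the matrix of the one-token sequences $d_s^{-1}\sum_i\xi_{n,i}$. These means satisfy Assumption 1. For one token the matrix does not depend on $A$, so both parts of Theorem 1 apply with $k=0$.

Together with $\lambda_{\max}(G_q)\asymp N$, this gives the stated exponents for $\varkappa=\lambda_{\max}(K)/\lambda_{\min}(K)$. In particular $\varkappa\le N^7$ w.h.p., so Proposition 2 applies. Its first inequality gives linear convergence, and with $\gamma=1/\lambda_{\max}(K)$ it gives $T\lesssim\varkappa\log N$.

For the lower bound, let $e$ be a unit eigenvector of $K$ for $\lambda_{\min}(K)$. The labels are standard Gaussian and independent of the inputs and the initialization. Hence $|\langle e,\mathbf r^0\rangle|\ge N^{-1/4}$ w.h.p. For every stable $\gamma$ and every $t\le\varkappa/2$, the second inequality of Proposition 2 gives

$$|\langle e,\mathbf r^t\rangle|\ge(1-1/\varkappa)^tN^{-1/4}-1/N\ge\tfrac12N^{-1/4}-1/N .$$

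So $\ell(\theta^t)>1/N$ for large $N$, and $T\ge\varkappa/2$. This proves Theorems 2 and 3. Corollary 1 follows from Theorem 3 and Proposition 1 with $p=D/d_s$. ∎

## F Limitation

The results are asymptotic in $N$ with $d$ and $d_s$ fixed. For large $d$, the exponents differ by little, and the differences appear only at very large $N$. The time $T$ measures fitting every sample, and we did not optimize the width exponent $C$.

The inputs are bounded and carry a constant coordinate. Theorems 1 and 2 leave out finitely many small shapes. When $2k^2<p$, they give only one-sided bounds for matrices $A$ that are not $k$-indefinite.

We consider only constant stable step sizes. We make no claim on the training time of NTK initialization with the $d_m^{-1/2}$ scaling, where attention can move at leading order.
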